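# Limits of Relative Stabilization in the Sup-norm for Nonlinear Parabolic PDEs with Destabilizing Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhu and Dashkovskiy derived input-to-state stability (ISS) of dissipative parabolic PDEs from relative stability, that is, uniformly continuous dependence of solutions on disturbances. We study when boundary control can produce this property for $u_t=\Delta u+g(u)+f$, where $g\in C^1$ is destabilizing. Suppose that a state feedback achieves relative equi-stability (RES) with respect to in-domain and boundary disturbances, and that $L=\sup g'$ exceeds a constant depending on the domain. We prove that $L$ is finite and that $g'$ varies by at most $Ce^{-c\sqrt L}$ on the whole real line. For globally Lipschitz $g$, this holds for every causal controller. The order $\sqrt L$ of the exponent is optimal. For super-linear $g$, no state feedback achieves RES when $L$ is above the first Dirichlet eigenvalue, whereas the zero control does when $L$ is below it. Finally, for globally Lipschitz $g$ and control on the whole boundary, an arbitrarily short preview of the disturbance restores Lipschitz dependence, and ISS is achievable without preview.

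*Key words:* Nonlinear PDEs, relative stability, input-to-state stability, boundary feedback, fundamental limitations.

## 1 Introduction

Input-to-state stability (ISS), which goes back to Sontag [15], measures the effect of disturbances on a control system. Its extension to PDEs, where boundary disturbances cause particular difficulties, is surveyed in [9,14].

Zheng, Zhu and Dashkovskiy [16] approach ISS in the spatial sup-norm through *relative $\mathcal K$-equi-stability* (RKES). This property bounds the distance between two solutions by the distance between their disturbances, uniformly in time, and is close to incremental stability [1]. Together with uniform asymptotic stability of the undisturbed system, it implies ISS. They prove RKES for monotone dissipative nonlinearities, and apply their estimates to a linear unstable equation under backstepping feedback. They leave open the ISS problem for super-linear or higher dimensional PDEs with destabilizing terms.

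For nonlinear plants, sufficient conditions for global boundary stabilization that restrict the size of the nonlinearity are given in [10,13], and sufficient conditions for synchronization in [5]. The closest limitation known to us is due to Karafyllis and Krstic [10, Theorem 3.3]: a static linear boundary feedback cannot make the $L^2$ ISS gain of a linear 1-D plant arbitrarily small. This limits small-gain designs, but it does not exclude a nonlinear controller that knows the nonlinearity exactly. Other known obstructions come from blow-up [6] and, for null controllability, from multiplicative white noise [8]. To our knowledge, no obstruction to relative stabilization was known for a scalar deterministic equation with a bounded smooth reaction term such as $c\sin u$.

This paper determines how far the RKES approach extends to unstable plants. We show that, for strongly unstable plants, it is confined to equations that are exponentially close to affine ones. The contributions are:

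1. a necessary condition for relative stabilization in any dimension, which puts no restriction on the gain, memory or nonlinearity of the feedback (Theorem 2.1);
2. a sufficient condition with an exponent of the same order (Theorem 2.2);
3. the exact threshold for super-linear equations under state feedback (Theorem 2.3);
4. a proof that, for Lipschitz equations actuated on the whole boundary, the obstruction is due to causality and does not affect ISS (Proposition 4.1).

The idea behind the first result is as follows. By choosing the disturbances, one can prescribe a trajectory, and hence the potential in the equation for its perturbations. We touch the family of all these perturbations from above by a weight that blows up at the boundary of a ball. Near a contact point, we continue the trajectory in two ways. The difference of the two perturbations outgrows the weight before the control can react. It does so through the reaction term where the weight is flat, and through diffusion where the weight is steep. The use of a worst-case time-varying coefficient is in the spirit of converse small-gain theorems [11].

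Section 2 states the problem and the main results. Section 3 treats two examples, Section 4 examines the role of causality, and Section 5 concludes. The main results are proved in the Appendix.

**Notations.** $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded connected smooth domain, and $\Gamma$ is a nonempty relatively open subset of $\partial\Omega$. The first Dirichlet eigenvalue of $-\Delta$ is $\lambda_1(\Omega)$. We set $Q_T:=\Omega\times(0,T)$ and $\partial_lQ_T:=\partial\Omega\times(0,T)$, and use the following spaces:

- $\mathbb U$: bounded continuous functions on $\Omega$, with the sup-norm $\|\cdot\|$;
- $\mathbb F:=C(\overline\Omega\times\mathbb R_{\ge0})$;
- $\mathbb D$: functions belonging to $L^\infty(\partial_lQ_T)$ for every $T$;
- $\mathbb X$: continuous functions on $\Omega\times\mathbb R_{\ge0}$ that are bounded on every $Q_T$.

For $\sigma\ge0$, $\|v\|_{\sigma,T}$ is the essential supremum of $e^{\sigma t}|v|$ over $Q_T$, or over $\partial_lQ_T$ if $v\in\mathbb D$.

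## 2 Problem setting and main results

### 2.1 Problem formulation and well-posedness

For $g\in C^1(\mathbb R)$ and $(u^0,f,d)\in\mathbb U\times\mathbb F\times\mathbb D$, consider

$$
\begin{aligned}
u_t&=\Delta u+g(u)+f&&\text{in }\Omega\times\mathbb R_+,\\
u&=U+d&&\text{on }\partial\Omega\times\mathbb R_+,\\
u(\cdot,0)&=u^0&&\text{in }\Omega,
\end{aligned}\tag{1}
$$

where the control $U\in\mathbb D$ vanishes outside $\Gamma$. The system of [16, Section 3.2] is the case $\Omega=(0,1)$, $\Gamma=\{1\}$, $g(u)=cu$. As there, $d$ acts also on the actuated boundary. Throughout, $L:=\sup_{\mathbb R}g'\in(-\infty,+\infty]$.

A *solution* is a function $u\in\mathbb X$ such that

$$
-\int_{Q_T}u(\varphi_t+\Delta\varphi)=\int_{Q_T}(g(u)+f)\varphi+\int_\Omega u^0\varphi(\cdot,0)-\int_{\partial_lQ_T}(U+d)\,\partial_\nu\varphi
$$

for every $T>0$ and every smooth $\varphi$ vanishing on $\partial_lQ_T$ and at $t=T$. This is equivalent to the usual representation by the Dirichlet heat kernel. For a given $U$, solutions are unique and obey the comparison principle. They exist globally if $L<\infty$.

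**Definition 1.** A *controller* is any rule assigning to each $(u^0,f,d)$ a control $U$ for which (1) has a solution.

A *state feedback* is a map $K:\mathbb X\to\mathbb D$, with values vanishing outside $\Gamma$, that has two properties. First, $K[u]$ on $(0,T)$ depends only on $u$ on $[0,T]$. Second, (1) with $U=K[u]$ has exactly one solution for every $(u^0,f,d)$.

State feedbacks may be nonlinear, discontinuous, time-varying or dynamic. A general controller may in addition measure and cancel $d$.

### 2.2 Notions of relative stability

We add a decay rate to the definitions of [16].

**Definition 2.** Let $\sigma\ge0$, and let $u_i$ be the controlled solution with data $(u^0,f_i,d_i)$, $i=1,2$. The system is *relatively equi-stable with rate $\sigma$* ($\sigma$-RES) if for every $\eta>0$ there is $\delta>0$ such that

$$
\|f_1-f_2\|_{\sigma,T}+\|d_1-d_2\|_{\sigma,T}\le\delta\ \Longrightarrow\ \|u_1-u_2\|_{\sigma,T}\le\eta\tag{2}
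$$

for all data and all $T>0$. It is *relatively Lipschitz-equi-stable with rate $\sigma$* ($\sigma$-RLES) if $\delta$ can be taken proportional to $\eta$.

For $\sigma=0$ these are the notions RES and RLES of [16], and RLES $\Rightarrow$ RKES $\Rightarrow$ RES. Our necessary conditions concern the weakest of the three.

**Remark 1.** Property (2) contains causality: disturbances that agree up to time $T$ give solutions that agree up to time $T$.

### 2.3 Main results

The first result is the obstruction.

**Theorem 2.1.** *There is $\Lambda_0\ge1$, depending only on $n$, with the following property. Let $\Omega$ contain a closed ball of radius $R$, and let a controller make (1) $\sigma$-RES. Assume that*

*(a) $g$ is globally Lipschitz, or*

*(b) the controller is a state feedback.*

*If $\Lambda:=g'(\xi_1)+\sigma\ge\Lambda_0R^{-2}$ for some $\xi_1\in\mathbb R$, then*

$$
|g'(\xi)-g'(\xi_1)|<R^{-2}\exp\Big(-\frac{R\sqrt\Lambda}{4000}\Big),\qquad\forall\xi\in\mathbb R.\tag{3}
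$$

*In particular, if $L+\sigma>\Lambda_0R^{-2}$, then $L<\infty$ and*

$$
\sup g'-\inf g'\le R^{-2}e^{-R\sqrt{L+\sigma}/4000}.
$$

We have not optimized the number 4000. The second result shows that the order $\sqrt\Lambda$ cannot be improved.

**Theorem 2.2.** *There is $C_*=C_*(\Omega,\Gamma)$ with the following property. Let $c\in\mathbb R$, $\sigma\ge0$ and $\Lambda:=\max\{c+\sigma,1\}$. If $\sup|g'-c|\le e^{-C_*\sqrt\Lambda}$, then a linear state feedback makes (1) $\sigma$-RLES. Moreover, any two closed-loop solutions satisfy*

$$
\|u_1-u_2\|_{\sigma,T}\le2e^{C_*\sqrt\Lambda}\big(\|u_1^0-u_2^0\|+\|f_1-f_2\|_{\sigma,T}+\|d_1-d_2\|_{\sigma,T}\big),\quad\forall T>0.\tag{4}
$$

Letting $\sigma\to\infty$ in (3), and using Theorem 2.2 for the converse, we obtain a characterization.

**Corollary 2.1.** *System (1) can be made $\sigma$-RES by state feedback for every $\sigma\ge0$ if and only if $g$ is affine.*

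A uniformly continuous function grows at most linearly, so the third result covers every super-linear $g$.

**Theorem 2.3.** *Assume that $g$ is not uniformly continuous on $\mathbb R$.*

*(i) If $L+\sigma>\lambda_1(\Omega)$, no state feedback makes (1) $\sigma$-RES, even for $\Gamma=\partial\Omega$.*

*(ii) If $L+\sigma<\lambda_1(\Omega)$, the control $U=0$ makes (1) $\sigma$-RLES.*

Part (ii) is a standard consequence of the maximum principle, included to show that (i) is sharp.

**Remark 2.** The negative results use (2) only for $u^0=0$ and $d_1=d_2$. In case (a), only $d=0$ occurs. In case (b), the boundary disturbances that occur are continuous whenever $K$ maps smooth functions to continuous ones, as the backstepping law does. The proofs do use that (2) holds for disturbances of any size, as in [16].

## 3 Illustrative examples

### 3.1 A super-linear parabolic equation with a destabilizing term

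We combine the nonlinearity $h(u):=u\ln(1+u^2)$ of the first example in [16] with the destabilizing term of the second.

**Proposition 3.1.** *For $g(u)=cu-h(u)$, some state feedback makes (1) RES if and only if $c\le\lambda_1(\Omega)$, and then $U=0$ does. For $g(u)=cu+h(u)$, no state feedback makes (1) RES, whatever the value of $c$.*

**Proof.** We have $L=c$ in the first case and $L=\infty$ in the second. The negative statements therefore follow from Theorem 2.3(i).

Let $g(u)=cu-h(u)$, $c\le\lambda_1:=\lambda_1(\Omega)$ and $U=0$. Let $\phi>0$ be the first eigenfunction with $\max\phi=1$, and fix $0\le\chi\in C_c^\infty(\Omega)$, $\chi\not\equiv0$. By the Fredholm alternative, for a suitable constant $A$ there is $\rho$ with

$$
-\Delta\rho-\lambda_1\rho=1-A\chi\ \text{ in }\Omega,\qquad\rho=1\ \text{ on }\partial\Omega.
$$

Given $\eta>0$, put $W:=\eta\phi/2+\delta\rho$. For small $\delta>0$ we have $0\le W\le\eta$ and $2h(W/2)\ge\delta A\chi$. Since $h'$ is even and increases on $\mathbb R_+$, we have $h(\xi+W)-h(\xi)\ge2h(W/2)$. Hence

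$$
-\Delta W-cW+h(\xi+W)-h(\xi)\ge\delta,\qquad\forall\xi\in\mathbb R.
$$

If the disturbances differ by at most $\delta$, comparison gives $|u_1-u_2|\le W\le\eta$. ∎

### 3.2 A 1-D parabolic PDE with a small nonlinearity

Let $\Omega=(0,1)$, $\Gamma=\{1\}$ and $g(u)=cu+\varepsilon\sin u$ with $\varepsilon>0$. For $\varepsilon=0$, every decay rate is achievable.

**Proposition 3.2.** *Let $\Lambda:=c+\sigma\ge16\Lambda_0$. If $\varepsilon\le e^{-C_*\sqrt\Lambda}$, a linear state feedback achieves $\sigma$-RLES. If $\varepsilon\ge16e^{-\sqrt\Lambda/16000}$, no controller achieves $\sigma$-RES. Hence, for fixed $c$ and small $\varepsilon$, the supremum of the achievable rates lies between two positive multiples of $\ln^2(1/\varepsilon)$.*

**Proof.** Apply Theorem 2.2, and Theorem 2.1(a) with $R=1/4$, $\xi_1=\pi/2$ and $\xi=0$. ∎

## 4 The role of causality

**Proposition 4.1.** *Let $g$ be globally Lipschitz, $\Gamma=\partial\Omega$, $\sigma\ge0$ and $\theta>0$.*

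*(i) There is a controller whose control on $(0,T)$ depends only on $u^0$, on $d$ up to time $T$, and on $f$ up to time $T+\theta$, such that*

$$
\|u_1-u_2\|_{\sigma,T}\le C\big(\|u_1^0-u_2^0\|+\|f_1-f_2\|_{\sigma,T+\theta}\big),\qquad\forall T>0.
$$

*(ii) If $g(0)=0$, there is a state feedback such that*

$$
\|u(\cdot,T)\|\le C\big(e^{-\sigma T}\|u^0\|+\|f\|_{0,T}+\|d\|_{0,T}\big),\qquad\forall T>0.
$$

*The constants do not depend on the data or on $T$.*

**Remark 3.** Take $g(u)=c\sin u$ with $c$ large and $\Gamma=\partial\Omega$. The estimate in (i) is achievable for every $\theta>0$, but by Theorem 2.1(a) it is not for $\theta=0$. The same plant can be made exponentially ISS, although no controller makes it RKES.

The proof uses the Carleman duality method of [4]. The use of a weight that is regular at $t=0$ comes from [2], and the use of the Carleman parameter to obtain a contraction from [7]. Part (ii) is the usual passage from controllability to sampled feedback, and is included for comparison.

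**Proof.** *Step 1: a Carleman estimate.* After a translation, choose a bounded open set $O$ with $\overline\Omega\subset O\subset\{1<x_1<A\}$. For $s\ge\max\{1,2A^2/\theta\}$, put

$$
\Phi:=s^2A^2\Big(\frac{3t^2}{\theta}-t\Big)-\frac{sx_1^2}{2},\qquad p:=s^2x_1^2+\Phi_t.
$$

For $\varphi\in C_c^\infty(O\times[0,\theta))$ and $v:=e^{-\Phi}\varphi$,

$$
e^{-\Phi}(\varphi_t+\Delta\varphi)=(\Delta v+pv)+(v_t-2sx_1\partial_1v-sv).
$$

Integration by parts shows that twice the $L^2$ inner product of the two brackets equals

$$
\int_O\big(|\nabla v|^2-pv^2\big)\Big|_{t=0}+\iint\Big(4s(\partial_1v)^2+\big(4s^3x_1^2-6s^2A^2/\theta\big)v^2\Big).
$$

Since $p(\cdot,0)\le0$, it follows that

$$
s^{3/2}\|e^{-\Phi}\varphi\|_{L^2}\le\|e^{-\Phi}(\varphi_t+\Delta\varphi)\|_{L^2}.
$$

Let $H:=L^2(O\times(0,\theta);e^{2\Phi}dx\,dt)$. The Riesz theorem yields a linear operator $J:H\to H$, of norm at most $s^{-3/2}$, such that $-\iint(JQ)(\varphi_t+\Delta\varphi)=\iint Q\varphi$ for all these $\varphi$. Thus $JQ$ solves the heat equation in $O$ with source $Q$ and zero initial value.

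*Step 2: one time window.* Extend $u^0$ and $f$ by zero outside $\Omega$. Let $\chi(t)$ be smooth, equal to $1$ near $0$ and to $0$ for $t\ge\theta/3$. With the heat semigroup of $\mathbb R^n$, put $y:=\chi e^{t\Delta}u^0$. If $s^{3/2}\ge2\sup|g'|$, the equation

$$
u=y+J\big(g(u)+f-\chi'e^{t\Delta}u^0\big)\tag{5}
$$

has a unique solution in $H$, by contraction. By interior regularity (Lemma A.1), $u-y$ is continuous on $\overline\Omega\times[0,\theta]$ and belongs to $W^{2,1}_2(Q_\theta)$. So $u$ solves the PDE in $Q_\theta$ with initial value $u^0$ and a bounded boundary trace.

Let $w$ be the difference of two solutions of (5) whose data differ by $(w^0,\tilde f)$. Since $\Phi\le0$ for $t\le\theta/3$,

$$
\|w\|_H\le C\|w^0\|+C_s\|\tilde f\|_{0,\theta},
$$

with $C$ independent of $s$. For $t\ge2\theta/3$ we have $\Phi\ge A^2(2\theta s^2/3-s/2)$, which tends to infinity with $s$. Apply Lemma A.1 to $w$ on $O\times(2\theta/3,\theta)$, and fix $s$ large. Then apply it on $O\times(0,\theta)$ to the difference of the two functions $u-y$. This gives

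$$
\|w(\cdot,\theta)\|\le\tfrac12e^{-\sigma\theta}\|w^0\|+C\|\tilde f\|_{0,\theta},\qquad
\|w\|_{0,\theta}\le C\big(\|w^0\|+\|\tilde f\|_{0,\theta}\big).\tag{6}
$$

*Step 3: iteration.* For (i), solve (5) on each window $[j\theta,(j+1)\theta]$, starting from the current state, and let $U$ be the trace of the solution minus $d$. Iterating (6) proves the estimate.

For (ii), solve (5) from the current state with $f=0$, and let $U$ be the trace. Since $g(0)=0$, zero data give the zero solution, so this nominal solution itself obeys (6) with $\tilde f=0$. Up to time $T$ within the window, the actual solution differs from it by at most $C(\|f\|_{0,T}+\|d\|_{0,T})$, by comparison. Iteration completes the proof. ∎

## 5 Concluding remarks

For a plant with large instability $\Lambda$, relative stabilization by boundary state feedback tolerates a variation of $g'$ of size $e^{-\Theta(\sqrt\Lambda)}$ and no more. For super-linear plants, state feedback does not move the open-loop threshold $\lambda_1(\Omega)$.

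These results do not settle the ISS problem for super-linear equations posed in [16]. They show that, above this threshold, it cannot be solved by proving RKES of a state feedback loop. We have not determined the best constant in the exponent of (3), or the exact condition for Lipschitz plants with moderate $L$.

## Appendix A. Proofs of main results

We use two known results. The first follows from the interior $W^{2,1}_p$ estimates for the heat equation and the Sobolev embeddings [12].

**Lemma A.1.** *Let $O'\Subset O$ be bounded open sets and $t_1<t_2<t_3$. Let $v\in L^2(O\times(t_1,t_3))$ satisfy $v_t-\Delta v=mv+Q$ in distributions, with $m$ and $Q$ bounded. Then $v\in W^{2,1}_p(O'\times(t_2,t_3))$ for all $p<\infty$. Both $v$ and $\nabla v$ are Hölder continuous on $\overline{O'}\times[t_2,t_3]$, with norms at most $C(\|v\|_{L^2}+\|Q\|_{L^\infty})$. Here $C$ depends only on $O$, $O'$, $t_2-t_1$, and upper bounds for $|m|$ and $t_3-t_1$. If $v$ has zero initial value, one may take $t_2=t_1$, by extending $v$ by zero.*

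**Lemma A.2.** *There is $C_1=C_1(\Omega,\Gamma)>0$ such that, for each $\theta\in(0,1]$, there is a linear map $\mathcal N_\theta:\mathbb U\to L^\infty(\partial_lQ_\theta)$ with the following properties. Its values vanish outside $\Gamma$. The solution of the heat equation with initial value $y^0$ and boundary value $\mathcal N_\theta y^0$ vanishes at time $\theta$ and is bounded by $e^{C_1/\theta}\|y^0\|$.*

**Proof.** Enlarge $\Omega$ across $\Gamma$ to a smooth domain containing a closed ball disjoint from $\overline\Omega$, and extend $y^0$ by zero. The Dirichlet heat equation there is null controllable from that ball in time $\theta$, with $L^2$ cost at most $e^{C/\theta}$ [4,6]. The control of minimal norm is linear in $y^0$. The heat kernel between the ball and $\overline\Omega$ is bounded, so the controlled solution has the stated bound on $\overline\Omega$. Let $\mathcal N_\theta y^0$ be its trace on $\partial\Omega$. ∎

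The next lemma says that the disturbances can prescribe the trajectory, whatever the controller does. Fix an open ball $B\Subset\Omega$. Let $\mathcal R$ be the set of $r\in C^\infty(\overline\Omega\times\mathbb R_{\ge0})$ with $r(\cdot,0)=0$, and write $\mathcal Pv:=v_t-\Delta v-g(v)$.

**Lemma A.3.** *Assume $\sigma$-RES, and (a) or (b). To every $r\in\mathcal R$ one can attach a nonempty set $\mathcal S(r)\subset\mathbb F\times\mathbb D$ such that:*

*(i) for $(f,d)\in\mathcal S(r)$, the controlled solution with data $(0,f,d)$ equals $r$ on $B\times\mathbb R_+$, and on $\Omega\times\mathbb R_+$ in case (b);*

*(ii) if $(f,d)\in\mathcal S(r)$ and $\hat r\in\mathcal R$ equals $r$ for $t\le t_0$, then some element of $\mathcal S(\hat r)$ equals $(f,d)$ for $t\le t_0$.*

**Proof.** In case (b), take $\mathcal S(r):=\{(\mathcal Pr,\ r|_{\partial\Omega}-K[r])\}$.

In case (a), let $u_f$ be the controlled solution with data $(0,f,0)$. Let $v_f$ solve $\mathcal Pv_f=0$ with the same initial and boundary values as $u_f$. By (2), the map $f\mapsto u_f$ is causal, and continuous for uniform convergence on each $Q_T$. Splitting the segment from $0$ to $f$ into short steps and applying (2) with $\eta=1$ gives

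$$
\|u_f\|_{0,t}\le C_T(1+\|f\|_{0,t}),\qquad0<t\le T.
$$

The difference $e:=u_f-v_f$ has zero initial and boundary values and solves $e_t-\Delta e=g(u_f)-g(u_f-e)+f$. By Gronwall's inequality, $f\mapsto v_f$ is also causal and continuous, and obeys a bound of the same form.

Fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $B$. Put $u_f^*:=\zeta r+(1-\zeta)v_f$ and

$$
\mathcal T_rf:=\mathcal Pu_f^*=\zeta(r_t-\Delta r)+(1-\zeta)g(v_f)-g(u_f^*)+2\nabla\zeta\cdot\nabla(v_f-r)+(v_f-r)\Delta\zeta.
$$

This function vanishes outside $\operatorname{supp}\zeta$. By Lemma A.1 and the Arzelà–Ascoli theorem, $\mathcal T_r$ is a continuous map of the Fréchet space $\mathbb F$ that sends bounded sets to relatively compact sets. Since Lemma A.1 involves only the $L^2$ norm of $v_f$, there is a continuous nondecreasing function $\kappa$ such that

$$
\|\mathcal T_rf\|_{0,t}^2\le\kappa(t)\Big(1+\int_0^t\|f\|_{0,s}^2\,ds\Big).
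$$

Hence $\mathcal T_r$ preserves the closed bounded convex set

$$
\mathcal C:=\Big\{f\in\mathbb F:\ \|f\|_{0,t}^2\le\kappa(t)\exp\Big(\int_0^t\kappa\Big)\ \text{ for all }t>0\Big\}.
$$

By the Schauder–Tychonoff theorem, it has a fixed point. Let $\mathcal S(r):=\{(f,0):\mathcal T_rf=f\}$. For such an $f$, the functions $u_f^*$ and $u_f$ solve the same initial-boundary value problem. They coincide, which proves (i).

For (ii), take the function $\kappa$ associated with $\hat r$ so large that $\kappa(0)\ge\|f\|_{0,t_0}^2$. The elements of $\mathcal C$ that equal $f$ for $t\le t_0$ then form a nonempty closed convex set. By causality, $\mathcal T_{\hat r}$ preserves this set, and so has a fixed point in it. ∎

**Test pairs.** Given $\eta>0$, take $\delta$ from (2), and put $b(t):=\min\{(t-1)_+,1\}$. For $r\in\mathcal R$ and $(f,d)\in\mathcal S(r)$, let $u$ and $u'$ be the controlled solutions with data $(0,f,d)$ and $(0,f+\delta e^{-\sigma t}b,d)$. With $w:=e^{\sigma t}(u'-u)$, we call $(r,w)$ a *test pair*. Define

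$$
F(t,\rho,w):=\sigma w+e^{\sigma t}\big(g(\rho+e^{-\sigma t}w)-g(\rho)\big).
$$

By (2), Remark 1 and Lemma A.3, test pairs have three properties.

- **(P1)** $|w|\le\eta$, and $w=0$ for $t\le1$.
- **(P2)** $w_t=\Delta w+F(t,r,w)+\delta b$ in $B\times\mathbb R_+$, and in $\Omega\times\mathbb R_+$ in case (b).
- **(P3)** If $\hat r\in\mathcal R$ equals $r$ for $t\le t_0$, there is a test pair $(\hat r,\hat w)$ with $\hat w=w$ for $t\le t_0$.

### Proof of Theorem 2.1

A translation and a parabolic scaling replace $(g,\sigma)$ by $(R^2g,R^2\sigma)$. We may therefore assume that $R=1$ and that $B$ is the unit ball. Put

$$
\lambda:=\sqrt\Lambda,\qquad\varepsilon:=e^{-\lambda/4000}.
$$

Suppose that (3) fails. We derive a contradiction when $\lambda$ is large in terms of $n$. Below, $c_n$ and $C_n$ are positive constants depending only on $n$.

*Step 1: the envelope.* Let $\xi_2$ be a point nearest to $\xi_1$ with $|g'(\xi_2)-g'(\xi_1)|=\varepsilon$, and let $I$ be the segment joining them. Choose $\eta>0$ so that $|g'(\rho+h)-g'(\rho)|\le\varepsilon/4$ for $\rho\in I$ and $|h|\le\eta$. For $\rho\in I$ and $|w|\le\eta$, we then have

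$$
|\partial_wF(t,\rho,w)-\sigma-g'(\rho)|\le\varepsilon/4,\qquad|\partial_wF(t,\rho,w)-\lambda^2|\le2\varepsilon.\tag{A.1}
$$

Call a test pair *admissible* if $r$ takes values in $I$ for $t\ge1$. Such pairs exist, and they satisfy $|F(t,r,w)|\le2\lambda^2|w|$ at all times. Define

$$
\psi(x):=\frac{\lambda|x|^2}{1-|x|^2},\qquad M:=\sup e^{-\psi(x)}|w(x,t)|,
$$

where the supremum runs over all admissible pairs, all $x\in B$ and all $t\ge0$. By (P1), $M\le\eta$.

Test (P2) against $\varphi(\lambda x,\lambda^2(t-2))$, for a fixed nonzero $0\le\varphi\in C_c^\infty(B\times(0,1))$. On its support, $b=1$ and $\psi\le1$. This yields

$$
\delta\le C_n\lambda^2M.\tag{A.2}
$$

In particular $M>0$. Choose an admissible pair $(r,w)$ and a point $(x_0,t_0)$ with

$$
|w(x_0,t_0)|\ge E/2,\qquad E:=Me^{\psi(x_0)}.
$$

By (P1), $t_0>1$.

*Step 2: rescaling.* Put

$$
\mu:=1-|x_0|^2,\qquad k:=\frac{\lambda}{\mu^2},\qquad N:=\frac\lambda\mu,\qquad P:=2x_0,\qquad a:=\frac{\lambda^2}{k^2}=\mu^4.
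$$

Then $\lambda\le N\le k\le N^2$, $|P|\le2$, $a\le1$, and

$$
a+|P|^2=\mu^4+4(1-\mu)\ge1.\tag{A.3}
$$

We have $\nabla\psi(x_0)=kP$. The ball $|x-x_0|\le\mu/4$ lies in $B$, and on it $1-|x|^2\ge\mu/2$. Therefore $\|D^2\psi\|\le10\lambda(1-|x|^2)^{-3}\le80k/\mu$ on this ball.

Introduce $y:=k(x-x_0)$ and $s:=k^2(t-t_0)$. For any admissible pair, let $W(y,s)$ be its second component divided by $E$. The definition of $M$ and Taylor's formula give

$$
|W(y,s)|\le\exp\Big(P\cdot y+\frac{40|y|^2}{N}\Big)\le e^{3N},\qquad|y|\le N/4.\tag{A.4}
$$

By (A.2), $\delta/(k^2E)\le C_n$. Hence $|W|+|W_s-\Delta W|\le C_n$ for $|y|<2$ and $|s|<1$. By Lemma A.1, there is $\ell=\ell(n)\in(0,1/2)$ such that every admissible pair satisfies

$$
|W-W(0,0)|\le1/4\quad\text{on }D:=\{|y|<\ell\}\times(0,\ell^2).\tag{A.5}
$$

*Step 3: two continuations.* Let $\chi\in C_c^\infty(D)$, $0\le\chi\le1$, be a cutoff to be fixed in Step 4. In the original variables, put

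$$
r_i:=(1-\chi)r+\chi\xi_i,\qquad i=1,2.
$$

By (P3), there are admissible pairs $(r_i,w_i)$ with $w_i=w$ for $t\le t_0$. Let $W_i$ be the rescaled functions. Since $1/2\le|W_1(0,0)|\le1$, (A.5) shows that $W_1$ has a constant sign on $D$, with $1/4\le|W_1|\le5/4$.

We split

$$
F(t,r_1,w_1)-F(t,r_2,w_2)=\big[F(t,r_2,w_1)-F(t,r_2,w_2)\big]+\big[F(t,r_1,w_1)-F(t,r_2,w_1)\big].
$$

The source $\delta b$ cancels in the difference of the two equations. By (A.1), for one choice of sign, $z:=\pm(W_1-W_2)$ satisfies

$$
z_s=\Delta z+Vz+q\quad\text{for }|y|<N/4,\ s>0,\qquad z(\cdot,0)=0,
$$

where $|V-a|\le2\varepsilon/k^2$, the source $q$ vanishes outside $D$, and

$$
|q|\le\frac{5\varepsilon}{k^2}\ \text{ on }D,\qquad q\ge\frac{\varepsilon}{8k^2}\ \text{ on }\{\chi=1\}.\tag{A.6}
$$

*Step 4: free growth.* Put $S:=N/2000$ and $y_*:=-2SP$, so that $|y_*|\le4S<N/4$. For large $\lambda$ we have $S\ge2$, $S|V-a|\le1$ and $V\le2$. Extend $V$ by $a$ to all of $\mathbb R^n$. Let $Z$ be the bounded solution of $Z_s=\Delta Z+VZ+q$ in $\mathbb R^n\times(0,S]$ with zero initial value.

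Let $G(y,s):=(4\pi s)^{-n/2}e^{as-|y|^2/(4s)}$. Comparison, applied separately to the positive and negative parts of $q$, gives

$$
Z(y_*,S)\ge\int_DG(y_*-y,S-s)\big(e^{-1}q_+-e\,q_-\big)\,dy\,ds.
$$

On $D$, the quantity $|y_*-y|^2/(4(S-s))$ differs from $|P|^2S$ by at most an absolute constant. So the kernel lies between $c_n$ and $C_n$ times $S^{-n/2}e^{(a-|P|^2)S}$. Choose $\chi$ so that the measure of $D\setminus\{\chi=1\}$ is small enough in terms of $n$. Then (A.6) gives

$$
Z(y_*,S)\ge c_n\,\varepsilon k^{-2}S^{-n/2}e^{(a-|P|^2)S}.\tag{A.7}
$$

*Step 5: the influence of the control.* We have $|Z|\le5Se^{2S}\le e^{3N}$. With (A.4), this gives $|z-Z|\le3e^{3N}$ on $|y|=N/4$.

Let $Y(y)$ be the mean of $e^{40\omega\cdot y}$ over unit vectors $\omega$. Then

$$
\Delta Y=1600Y,\qquad c_ne^{20|y|}\le Y(y)\le e^{40|y|}.
$$

The function $z-Z$ solves the homogeneous equation with zero initial value. Comparing it with the supersolution $C_ne^{-2N}e^{1602s}Y(y)$ yields

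$$
|z-Z|(y_*,S)\le C_ne^{-2N+1762S}\le C_ne^{-N}.\tag{A.8}
$$

*Step 6: conclusion.* Both $W_1$ and $W_2$ obey (A.4), and $40|y_*|^2/N\le640S^2/N\le S/3$. Hence

$$
|z(y_*,S)|\le2e^{-2|P|^2S+S/3}.
$$

Also $e^{-N}\le e^{-2|P|^2S}$. Combining these bounds with (A.7), (A.8) and (A.3), we obtain

$$
\varepsilon\le C_nk^2S^{n/2}e^{-(a+|P|^2)S+S/3}\le C_nN^{4+n/2}e^{-N/3000}.
$$

Since $N\ge\lambda$, the right-hand side is smaller than $e^{-N/4000}\le\varepsilon$ once $\lambda$ is large in terms of $n$. This contradiction proves (3).

If $L+\sigma>\Lambda_0R^{-2}$, then (3) shows that $g'$ is bounded. Letting $g'(\xi_1)\to L$ gives the last assertion. ∎

### Proof of Theorem 2.2

Put $\lambda:=\sqrt\Lambda$, $\theta:=1/\lambda$ and $C_*:=C_1+4$. On $[j\theta,(j+1)\theta)$, use the feedback

$$
U(\cdot,t):=e^{c(t-j\theta)}\big(\mathcal N_\theta u(\cdot,j\theta)\big)(\cdot,t-j\theta).
$$

Let $w:=e^{\sigma t}(u_1-u_2)$, $a_j:=\|w(\cdot,j\theta)\|$ and $\beta:=\|f_1-f_2\|_{\sigma,T}+\|d_1-d_2\|_{\sigma,T}$. Then

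$$
w_t=\Delta w+(c+\sigma+m)w+e^{\sigma t}(f_1-f_2),\qquad|m|\le e^{-C_*\lambda}.
$$

On the $j$-th window, let $y$ solve $y_t=\Delta y+(c+\sigma)y$ with initial value $w(\cdot,j\theta)$ and boundary value $e^{\sigma t}(U_1-U_2)$. By Lemma A.2, $y$ vanishes at the end of the window, and $|y|\le e^{(C_1+1)\lambda}a_j$.

The function $w-y$ starts from zero and has boundary value $e^{\sigma t}(d_1-d_2)$. Its equation has potential at most $\Lambda+1$ and source $my+e^{\sigma t}(f_1-f_2)$. For $t\le T$, comparison gives

$$
|w-y|\le e^{2\lambda}\big(e^{-3\lambda}a_j+\beta\big)\le\tfrac12a_j+e^{2\lambda}\beta.
$$

By induction, $a_j\le a_0+2e^{2\lambda}\beta$ whenever $j\theta\le T$. Inserting this into the bounds for $y$ and $w-y$ proves (4). ∎

### Proof of Theorem 2.3

*(i)* Suppose that a state feedback achieves $\sigma$-RES. By Theorem 2.1(b), $L<\infty$. We cut off the control by a strongly absorbing layer, as in the formation of dead cores [3].

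Since $g'\le L$ and $g$ is not uniformly continuous, there are $\gamma>0$, points $\rho_j$ and positive numbers $h_j\to0$ with $g(\rho_j-h_j)-g(\rho_j)\ge\gamma$. Put $A:=\sigma+\max\{L,0\}$. As $\partial_wF\le A$, we have

$$
F(t,\rho,w)\ge Aw\quad(w\le0),\qquad F(t,\rho_j,w)\ge Aw+\gamma\quad(w\le-e^{\sigma t}h_j).\tag{A.9}
$$

Choose $\xi\in\mathbb R$ and a smooth domain $\Omega_0\Subset\Omega$ with $g'(\xi)+\sigma>\lambda_1(\Omega_0)$. Let $\chi\in C^\infty(\overline\Omega;[0,1])$ vanish near $\overline{\Omega_0}$ and equal $1$ near $\partial\Omega$. Fix $\eta>0$ so small that

$$
\eta(A+\|\Delta\chi\|)\le\gamma,\qquad g'+\sigma\ge\lambda_1(\Omega_0)\ \text{ on }[\xi-\eta,\xi+\eta].
$$

This fixes $\delta$, independently of $j$. For each $j$, take a test pair $(r,w)$ such that, for $t\ge1$, $r=\xi$ on $\Omega_0$ and $r=\rho_j$ on $\operatorname{supp}\chi$.

By (A.9), the function $\underline w:=-\eta\chi-h_je^{At}$ satisfies

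$$
\underline w_t-\Delta\underline w=A\underline w+\eta(A\chi+\Delta\chi)\le F(t,r,\underline w),\qquad t\ge1.
$$

By (P1), $\underline w\le w$ at $t=1$ and near $\partial\Omega$. Comparison gives $\underline w\le w$ for all $t\ge1$. In particular, $v:=w+h_je^{At}\ge0$ on $\overline{\Omega_0}$.

In $\Omega_0$ we have $F(t,\xi,w)=Vw$ with $\lambda_1(\Omega_0)\le V\le A$. Therefore

$$
v_t-\Delta v\ge\lambda_1(\Omega_0)v+\delta\qquad\text{in }\Omega_0\times(2,\infty).
$$

Let $\phi_0>0$ be the first eigenfunction of $\Omega_0$, with $\max\phi_0=1$. Comparison gives $v\ge\delta(t-2)\phi_0$, and so

$$
\delta(T-2)\le\eta+h_je^{AT},\qquad\forall T>2.
$$

Letting first $j\to\infty$ and then $T\to\infty$ gives a contradiction.

*(ii)* Since $L+\sigma<\lambda_1(\Omega)$, the problem $-\Delta\rho-(L+\sigma)\rho=1$ in $\Omega$, $\rho=1$ on $\partial\Omega$, has a positive bounded solution. Comparison yields

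$$
e^{\sigma t}|u_1-u_2|\le\big(\|f_1-f_2\|_{\sigma,T}+\|d_1-d_2\|_{\sigma,T}\big)\rho\quad\text{in }Q_T.
$$

This is $\sigma$-RLES. ∎
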